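# Curved Re-entrant Corners in Generalized Semi-Infinite Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

The feasible set of a generalized semi-infinite problem (GSIP) may have re-entrant corners. We ask which shapes these corners take for generic data. We work with $C^\infty$-problems in the strong Whitney topology, with $n$ variables, $r$ index variables, $p$ lower level inequalities and uniformly bounded index sets. Generically, the feasible set has a tangent cone at each boundary point, and this cone is the subgraph of a semialgebraic Lipschitz function. Conversely, every such cone, multiplied by a linear space, occurs up to linear isomorphism for an open set of problems of suitable dimensions. Among problems whose lower level satisfies the Mangasarian-Fromovitz condition, all tangent cones are generically finite unions of convex polyhedral cones if and only if $\min\{r,p\}\le2$ or $n<7+2\max\{0,r-p\}$. Without the constraint qualification, the first alternative becomes $\min\{r,p\}=1$.

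**Keywords:** Generalized semi-infinite programming, re-entrant corners, disjunctive optimization, genericity, tangent cones

**Mathematics Subject Classification:** 90C34, 90C31, 58K40

## 1 Introduction

We study the local shape of the feasible set of the problem

$$\text{GSIP:}\quad \min f(x)\quad\text{s.t.}\quad x\in M=\{x\in\mathbb R^n\mid g(x,y)\ge0,\ y\in Y(x)\},$$
$$Y(x)=\{y\in\mathbb R^r\mid v_l(x,y)\ge0,\ l=1,\dots,p\},$$

where $n,r,p\ge1$. The objective plays no role. We collect the other data in the map
$$F=(F_0,\dots,F_p)=(-g,v_1,\dots,v_p)\in C^\infty(\mathbb R^n\times\mathbb R^r,\mathbb R^{p+1}).$$

Let $\mathcal P=\mathcal P(n,r,p)$ consist of those $F$ for which a single compact set contains all $Y(x)$. Let $\mathcal P_{MF}\subset\mathcal P$ consist of those $F$ which satisfy the Mangasarian-Fromovitz Constraint Qualification (MFCQ): for all $x$ and $y\in Y(x)$, some $\eta$ has $D_yv_l(x,y)\eta>0$ whenever $v_l(x,y)=0$. Both sets are open in the strong Whitney $C^\infty$-topology. A property is *generic* if it holds on a countable intersection of open dense sets. Such an intersection is dense.

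We say that $M$ has the *tangent cone* $\Gamma$ at $\bar x$ if $t^{-1}(M-\bar x)$ converges to $\Gamma$, in the sense of Painlevé and Kuratowski, as $t\downarrow0$. A cone is called *polyhedral* if it is a finite union of convex polyhedral cones. It is called a *Lipschitz cone* if, in suitable linear coordinates, it is the subgraph of a positively homogeneous Lipschitz function. A boundary point whose tangent cone is not polyhedral is a *curved corner*.

Still [13, Section 2] points to re-entrant corners as a basic difference between GSIP and standard semi-infinite problems. He relates them to disjunctive problems [10], whose feasible sets are built from finitely many smooth inequalities by unions and intersections. This raises our question. *Are the corners of a generic GSIP disjunctive, at least to first order? If they are not, which shapes can they have?*

The generic results known to us describe disjunctive situations. Stein [12] gives a codimension formula for generic boundary points and works out two special cases. The case $r=1$ is studied in [8]. At generic local minimizers and Karush-Kuhn-Tucker points, the closure of $M$ has a disjunctive description [9], [11]. At arbitrary boundary points it is generically a Lipschitz manifold with boundary [7]. We determine the tangent cones at all boundary points. The critical number of variables is
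$$n_0=7+2\max\{0,\,r-p\}.\tag{1}$$

Section 2 contains two examples. In Section 3 we show that, generically in $\mathcal P$, tangent cones exist and are semialgebraic Lipschitz cones. In Section 4 we prove that generic problems have no curved corners if $n<n_0$ or $\min\{r,p\}=1$, and, under MFCQ, also if $\min\{r,p\}=2$. Section 5 shows that in all remaining dimensions curved corners occur for an open set of problems. There we also realize every semialgebraic Lipschitz cone, up to a linear isomorphism and a linear factor, on an open set of problems of suitable dimensions.

Inequalities between vectors are meant componentwise, and $\mathbf 1=(1,\dots,1)$. We write $F_J=(F_l)_{l\in J}$. The letter $C$ denotes positive constants.

## 2 Examples

To keep the formulas short, the index sets in this section are unbounded.

**Example 1** *(A disjunctive corner [13])* For $g=y-x_2$, $v_1=y-x_1$ and $v_2=y+x_1$, the feasible set is $\{x_2\le|x_1|\}$. It is the union of two half-planes.

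**Example 2** *(A circular corner)* Identify $\mathbb R^2$ with $\mathbb C$, put $\omega=e^{2\pi i/3}$, and define
$$Q_l(z)=|z|^2+4\,\mathrm{Re}(\omega^{-l}z^2),\qquad l=1,2,3.$$
For $x\in\mathbb R^3$ and $y=(z,w)\in\mathbb R^2\times\mathbb R$, let
$$g=-w,\qquad v_l=x_l-Q_l(z)-w.$$
MFCQ holds everywhere. A point $x$ is infeasible exactly if $x>Q(z)$ for some $z$. We have $\sum Q_l=3|z|^2$ and $\sum\omega^lQ_l=6z^2$. Hence $Q(\mathbb R^2)$ is the boundary of the circular cone
$$\mathcal C=\Big\{x\in\mathbb R^3\ \Big|\ \big|\textstyle\sum\omega^lx_l\big|\le2\sum x_l\Big\}.$$
The unit vectors lie in the interior of $\mathcal C$. Therefore $M=\mathbb R^3\setminus\operatorname{int}\mathcal C$.

At $\bar x=0$ there is only one active index, and its lower level multipliers form a triangle. The curvature comes from the second derivatives in $y$. It is known from sensitivity analysis that these can enter the first order behaviour of an optimal value (cf. [4], [3, Chapter 4]). The example relies on four gradients in $\mathbb R^3$ being parallel, which a perturbation can destroy. In Section 5 we restore this coincidence with four additional variables $x_i$.

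## 3 Tangent cones of generic problems

We first treat a single active index, moved to the origin.

**A$_{\rm gr}$:** *The map $\varphi$ is $C^\infty$ from a neighborhood of $0\in\mathbb R^r$ to $\mathbb R^q$, with $\varphi(0)=0$. There are $\gamma,\delta>0$ and $N\in\mathbb N$ such that*
$$\min_l\varphi_l(y)\le-\gamma|y|^N\qquad\text{for }|y|\le\delta .$$

**Lemma 1** *Under A$_{\rm gr}$, the limit*
$$\theta(u)=\lim_{t\downarrow0}\ \frac1t\max_{|y|\le\delta}\ \min_l\big(\varphi_l(y)+tu_l\big)\tag{2}$$
*exists for all $u\in\mathbb R^q$ and has the following properties.*

**a.** *The function $\theta$ is semialgebraic. It does not change if $\delta$ is decreased, or if $\varphi$ is replaced by its Taylor polynomial of degree $N$ (with $\delta$ small).*

**b.** *It is Lipschitz, positively homogeneous and nondecreasing in each variable. For $\tau\in\mathbb R$ and $\eta\in\mathbb R^r$,*
$$\theta\big(u+\tau\mathbf 1+D\varphi(0)\eta\big)=\theta(u)+\tau .\tag{3}$$

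**c.** *A vector $u$ belongs to the closed cone $T=\{\theta\ge0\}$ if and only if there are $t_i\downarrow0$ and $y_i\to0$ with*
$$\varphi(y_i)+t_iu\ge-o(t_i).\tag{4}$$

**Proof.** Let $y_t$ be a maximizer in (2). Comparison with $y=0$ gives
$$\gamma|y_t|^N\le t\,(\max_l u_l-\min_l u_l).$$
Thus the size of $\delta$ is irrelevant. The Taylor polynomial also satisfies A$_{\rm gr}$ with exponent $N$. At the maximizers of either problem it differs from $\varphi$ by $O(t^{1+1/N})$.

For polynomial $\varphi$, the quotient in (2) is a bounded semialgebraic function of $t$, so it has a limit. The limit is semialgebraic in $u$ by the Tarski-Seidenberg theorem. This proves existence and a.

In b, only the invariance under $D\varphi(0)\eta$ needs an argument. Since
$$\varphi(y_t-t\eta)+tD\varphi(0)\eta=\varphi(y_t)+o(t),$$
we have $\theta(u+D\varphi(0)\eta)\ge\theta(u)$. The reverse inequality follows with $-\eta$. Part c follows from $y_t\to0$ and the existence of the limit. □

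By (3), $\theta(u)=\max\{\tau\mid u-\tau\mathbf 1\in T\}$. Moreover, each of the cones $T$ and $\{\theta\le0\}$ is the closure of the complement of the other. So one of them is polyhedral exactly when the other is.

For $F\in\mathcal P$, choose a closed ball $B$ whose interior contains all $Y(x)$. As in [7], we use the locally Lipschitz function
$$\sigma(x)=\max_{y\in B}\ \min_l F_l(x,y).\tag{5}$$
The definition of $M$ gives
$$\{\sigma<0\}\subset M\subset\{\sigma\le0\}.\tag{6}$$
In particular, $\sigma$ vanishes on $\partial M$. The next lemma applies to any smooth family $F$ and any closed ball $B$.

**Lemma 2** *Let $\sigma$ be given by (5), let $\sigma(\bar x)=0$, and let $M$ be a set satisfying (6) near $\bar x$. Suppose that $\{y\in B\mid F(\bar x,y)\ge0\}$ consists of finitely many interior points $y^1,\dots,y^s$ of $B$. Put*
$$I_j=\{l\mid F_l(\bar x,y^j)=0\},\qquad \varphi^j(y)=F_{I_j}(\bar x,y^j+y),\qquad A_j=D_xF_{I_j}(\bar x,y^j).$$
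*Assume that each $\varphi^j$ satisfies A$_{\rm gr}$, with function $\theta_j$, and that there are $\xi,\eta_1,\dots,\eta_s$ with*
$$A_j\xi+D\varphi^j(0)\eta_j=\mathbf 1,\qquad j=1,\dots,s.\tag{7}$$
*Then $\bar x\in\partial M$, and $M$ has at $\bar x$ the tangent cone*
$$\Gamma=\{h\mid\theta_j(A_jh)\le0,\ j=1,\dots,s\}.\tag{8}$$
*This is a semialgebraic Lipschitz cone.*

**Proof.** Fix $h$. For small $t$, the maximum defining $\sigma(\bar x+th)$ is attained in a small ball around one of the $y^j$. On that ball the components outside $I_j$ can be dropped, and
$$F_{I_j}(\bar x+th,y^j+y)=\varphi^j(y)+tA_jh+t\,O(t+|y|).$$
With or without the error term, the maximizers $y$ tend to $0$. Hence $\sigma$ has the directional derivative
$$S(h)=\max_j\theta_j(A_jh).$$
Since $\sigma$ is Lipschitz, the difference quotients converge uniformly on bounded sets.

By (3) and (7), $S(h+\tau\xi)=S(h)+\tau$. Thus $\Gamma=\{S\le0\}$ is a semialgebraic Lipschitz cone, and it is the closure of $\{S<0\}$. By (6), every cluster point of $t^{-1}(M-\bar x)$ lies in $\Gamma$, and every $h$ with $S(h)<0$ lies in $t^{-1}(M-\bar x)$ for all small $t$. This proves (8). Finally, $S(\pm\xi)=\pm1$ gives $\bar x\in\partial M$. □

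A germ $(\mathbb R^r,0)\to(\mathbb R^q,0)$ has *finite singularity type* if its components and the $q\times q$ minors of its Jacobian generate an ideal containing a power of the maximal ideal. (For $q>r$ there are no such minors.)

We use the following theorem of Tougeron and Mather (cf. [5, Chapter III], [15]). *There are algebraic sets $W_k$ of $k$-jets of such germs, with codimensions tending to infinity, such that every germ whose $k$-jet lies outside $W_k$ has finite singularity type.*

**A$_{\rm gen}$:** *The following hold for all nonempty sets $J,I_1,\dots,I_s\subset\{0,\dots,p\}$ and all $s$.*

1. *On the set where the $y^j$ are pairwise distinct, $0$ is a regular value of*
$$(x,y^1,\dots,y^s)\mapsto\big(F_{I_j}(x,y^j)\big)_{j=1}^s .$$
2. *If $F_J(\bar x,\bar y)=0$, the germ of $F_J(\bar x,\cdot)$ at $\bar y$ has finite singularity type.*
3. *Let $\Sigma(J,\kappa,c)$ be the set of zeros of $F_J$ at which $D_yF_J$ has a cokernel of dimension $\kappa$ and a kernel of dimension $c$. This set is a manifold of dimension $n-\kappa-(\kappa-1)c$.*
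4. *The points of $\Sigma(J,3,1)$ at which $D_y^2F_J(e,e)\in\operatorname{im}D_yF_J$, where $e$ spans the kernel, form a manifold of dimension $n-8$.*

Here a manifold may be empty, and it must be empty if its dimension is negative. The count in item 3 is of the kind used in [12].

**Theorem 1** *Condition A$_{\rm gen}$ is generic in $\mathcal P$. If $F\in\mathcal P$ satisfies it, then Lemma 2 applies at every $\bar x\in\partial M$. In particular, $M$ has a tangent cone at $\bar x$, and this is a semialgebraic Lipschitz cone.*

**Proof.** We use the jet and multijet transversality theorems [6, Chapter II].

Item 1 expresses transversality of the multijets of order zero to the manifold given by $x^1=\dots=x^s$ and $F_{I_j}=0$.

For item 2, take $k$ with $\operatorname{codim}W_k>n+r$. The set $W_k$ is a finite union of manifolds, and the partial $k$-jets in $y$ generically avoid them.

In item 3, the defining conditions have codimension $|J|+\kappa c$ in the jet space, and $|J|-\kappa=r-c$. Item 4 adds three independent conditions on the second derivatives. This proves genericity.

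Now let $\bar x\in\partial M$ and $F(\bar x,\bar y)\ge0$. Let $\varphi$ consist of those components of $F(\bar x,\bar y+\cdot)$ which vanish at $0$. We show A$_{\rm gr}$. Since $\sigma(\bar x)=0$, the function $\Phi=-\min_l\varphi_l$ is nonnegative near $0$.

Fix a small $y\ne0$ and put $\epsilon=\Phi(y)$. The function
$$z\mapsto\Phi(z)+8\epsilon\,|z-y|^2/|y|^2$$
has an interior minimizer $z$ on the ball $|z-y|\le|y|/2$. (If $\epsilon=0$, take $z=y$.) Let $J=\{l\mid-\varphi_l(z)=\Phi(z)\}$. Then $|\varphi_l(z)|\le\epsilon$ for $l\in J$. By the optimality condition at $z$, some convex combination of the rows of $D\varphi_J(z)$ has norm at most $8\epsilon/|y|$. Hence all $|J|\times|J|$ minors of $D\varphi_J(z)$ are bounded by $C\epsilon/|y|$.

Item 2 now gives an integer $N'$, which we can take independent of $J$, with $|z|^{N'}\le C\epsilon/|y|$. As $|z|\ge|y|/2$, we obtain $\Phi(y)\ge\gamma|y|^{N'+1}$. This is A$_{\rm gr}$.

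In particular, the compact set $\{y\mid F(\bar x,y)\ge0\}$ is discrete, and therefore finite. Equation (7) is solvable by item 1. □

## 4 Polyhedral corners

Let $\varphi$ satisfy A$_{\rm gr}$. By Tucker's theorem [14], there are $\lambda$ and $\eta^*$ with
$$\lambda\ge0,\qquad\lambda^TD\varphi(0)=0,\qquad D\varphi(0)\eta^*\ge0,\qquad\lambda+D\varphi(0)\eta^*>0 .$$
Let $J$ be the support of $\lambda$. Then $D\varphi_J(0)\eta^*=0$, and $D\varphi_l(0)\eta^*>0$ for $l\notin J$. The set $J$ is nonempty by A$_{\rm gr}$.

Let $\kappa$ and $c$ be the dimensions of the cokernel and the kernel of $D\varphi_J(0)$. Let $P$ be the projection of $\mathbb R^J$ onto the cokernel. If $c=1$, let $e$ span the kernel and put $H=\frac12D^2\varphi_J(0)(e,e)$.

**Lemma 3** *Under A$_{\rm gr}$, the cone $T$ is polyhedral in each of the following cases.*

*i. $\kappa\le2$.*

*ii. $c=0$.*

*iii. $\kappa=3$, $c=1$ and $PH\ne0$.*

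*iv. $r=1$.*

*v. $r=2$, and there is a vector $\hat\eta$ with $D\varphi_l(0)\hat\eta>0$ for all $l$ with at most one exception.*

**Proof.** If $u_J=u'_J$, then
$$u-CD\varphi(0)\eta^*\le u'\le u+CD\varphi(0)\eta^*$$
for large $C$. By Lemma 1b, it follows that $\theta(u)$ depends only on $Pu_J$. So $T=\{u\mid Pu_J\in\bar T\}$ for a closed cone $\bar T$ in the cokernel. With the convex polyhedral cone $K=P(\mathbb R^J_+)$, we have $\bar T+K\subset\bar T$.

We also need an estimate along sequences satisfying (4). We omit the index $i$. Write $y=k+w$, with $k$ in the kernel of $D\varphi_J(0)$ and $w$ in a fixed complement. All components of $D\varphi_J(0)w$ are at least $-C(t+|y|^2)$. Their sum with the positive weights $\lambda_l$ is zero. Hence $|w|\le C(t+|y|^2)$, and therefore
$$|w|\le C(t+|k|^2).\tag{9}$$

**i.** The function $\theta$ factors through a space of dimension at most two. By (3) and homogeneity,
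$$\theta(\alpha\mathbf 1+\beta u)=\alpha+|\beta|\,\theta(\pm u),$$
where the sign is that of $\beta$. Thus $\theta$ is piecewise linear.

**ii.** By (9), $y/t$ is bounded. Passing to the limit in (4) gives $T\subset\mathbb R^q_++\operatorname{im}D\varphi(0)$. The reverse inclusion follows from Lemma 1b.

**iii.** Write $k=se$. If some index lies outside $J$, take $e=\eta^*$. We first prove
$$\bar T-\mathbb R_+PH\subset\bar T.\tag{10}$$
Let $u\in T$, with a sequence as in (4), and let $\alpha>0$.

If some $l$ lies outside $J$, then (4) and (9) imply $s\ge-Ct$. Replacing $y$ by $y+Cte$ changes $\varphi_J$ by $o(t)$ and increases the other components. In that case we may therefore assume $s\ge0$.

Put $s'=\pm\sqrt{s^2+\alpha t}$, with the sign of $s$ (positive if $s=0$), and let $y'=s'e+w$. The components outside $J$ do not decrease from $y$ to $y'$. By (9), $|w|=O(s'^2)$. Also $|s'-s|\le\alpha t/|s'|$. Hence
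$$\varphi_J(y')-\varphi_J(y)=\int_s^{s'}\big(2\tau H+O(\tau^2+|w|)\big)\,d\tau=\alpha tH+O(t|s'|).$$
So the sequence $y'$ satisfies (4) with $u_J$ replaced by $u_J-\alpha H$. This proves (10).

Suppose that $PH\in K$. Then $\bar T$, and hence $\theta$, is invariant along the line $\mathbb RPH$. As $\kappa=3$, the function $\theta$ factors through a plane, and the argument for i applies.

Suppose that $PH\notin K$. By (4) and (9),
$$s^2PH+t\,Pu_J+o(t+s^2)\in K .$$
Since $K$ is closed, $s^2/t$ must remain bounded. Thus $Pu_J\in K-\mathbb R_+PH$. Together with (10), this gives $\bar T=K-\mathbb R_+PH$.

**iv.** Let $m_l\le\infty$ be the order of $\varphi_l$ at $0$. If it is finite, let $a_l\ne0$ be the leading coefficient. By A$_{\rm gr}$, some $a_l$ is negative. Let $m$ be the least order among the components with $a_l<0$.

Along a sequence (4) with $y_i\ge0$, the quotient $y_i^m/t_i$ is bounded. Hence $u$ lies in the convex polyhedral cone
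$$T_+=\{u\mid\exists\,\alpha\ge0:\ u_l+\alpha a_l\ge0\text{ if }m_l=m,\quad u_l\ge0\text{ if }m_l>m\}.$$
Conversely, if $u\in T_+$ with $\alpha>0$, then $y=(\alpha t)^{1/m}$ satisfies (4), because $a_l>0$ for $m_l<m$. Since $T$ is closed, $T_+\subset T$. The same reasoning for $y_i\le0$ gives a cone $T_-$, and $T=T_+\cup T_-$.

**v.** By A$_{\rm gr}$ there is an exceptional component, which we call $\varphi_0$. If it is the only component, or if $D\varphi_0(0)=0$, then $J=\{0\}$ and i applies.

Otherwise we may perturb $\hat\eta$ so that $D\varphi_0(0)\hat\eta\ne0$. This number is negative by A$_{\rm gr}$. Choose linear coordinates $y=(z,w)$ with $\partial/\partial w=\hat\eta$. The implicit function theorem gives
$$\varphi_0=a_0(y)\big(\tau_0(z)-w\big),\qquad\varphi_l=a_l(y)\big(w-\tau_l(z)\big)\quad(l\ne0),$$
with smooth functions $a_l>0$ and $\tau_l$, where $\tau_l(0)=0$.

The curve $\hat\varphi=(\tau_0-\tau_l)_{l\ne0}$ satisfies A$_{\rm gr}$, as one sees by putting $w=\tau_0(z)$. Eliminating $w$ from (4) shows that $u\in T$ exactly if
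$$\big(u_0/a_0(0)+u_l/a_l(0)\big)_{l\ne0}$$
belongs to the cone associated with $\hat\varphi$. That cone is polyhedral by iv. □

**Theorem 2** *(Absence of curved corners) Let $F\in\mathcal P(n,r,p)$ satisfy A$_{\rm gen}$, and let $n_0$ be given by (1).*

**a.** *If $n<n_0$, there are no curved corners. If $n\ge n_0$, they form a set of Hausdorff dimension at most $n-n_0$.*

**b.** *If $\min\{r,p\}=1$, there are no curved corners. The same is true if $\min\{r,p\}=2$ and $F\in\mathcal P_{MF}$.*

**Proof.** Let $\bar x$ be a curved corner. By Theorem 1 and (8), there is an active index $\bar y$ whose cone $T$ is not polyhedral. Let $J,\kappa,c$ belong to this index.

**a.** By Lemma 3, $\kappa\ge3$ and $c\ge1$. Since $|J|\le p+1$,
$$c=r-|J|+\kappa\ge r-p+2.\tag{11}$$
If $c\ge2$, then
$$\kappa+(\kappa-1)c\ge3+2c\ge n_0 .$$
If $c=1$, then (11) gives $r<p$, so $n_0=7$. In this case either $\kappa\ge4$, and then $\kappa+(\kappa-1)c\ge7$, or $\kappa=3$ and $PH=0$.

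In every case, items 3 and 4 of A$_{\rm gen}$ place $(\bar x,\bar y)$ on one of finitely many manifolds of dimension at most $n-n_0$. Projection to $\mathbb R^n$ proves a.

**b.** If $p=1$, then $\kappa\le|J|\le2$. If $r=1$, Lemma 3iv applies.

Now let MFCQ hold. If $r=2$, Lemma 3v applies. If $p=2$, then either $J=\{0\}$, or $D_yF_J$ contains a nonzero row $D_yv_l$. In both cases $\kappa\le2$. Each alternative contradicts the choice of $\bar y$. □

## 5 Corners which persist under perturbations

We now show that Theorems 1 and 2 cannot be improved. Whenever our examples satisfy MFCQ, they even have the following property.

**A$_{\rm cv}$:** *The Hessians $D_y^2g$ and $D_y^2v_l$ are negative definite everywhere, and $v_l(x,0)>0$ for all $x$ and $l$.*

This condition is open in $\mathcal P$. It implies MFCQ, with $\eta=-y$. It also implies the convexity and Slater assumptions under which GSIP is transformed into a standard semi-infinite problem on the unit sphere in [13, Lemma 1 and Theorem 4b].

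The next lemma turns a local family of inequalities into a GSIP in a way that is compatible with perturbations.

**Lemma 4** *Let $G$ be a $C^\infty$-map from a neighborhood of the origin in $\mathbb R^n\times\mathbb R^m$ to $\mathbb R^q$, where $q\ge2$. Suppose that $G(0,0)=0$ and that $\min_lG_l(0,z)<0$ for small $z\ne0$. Let $\rho\ge0$, $r=m+\rho$ and $p\ge q+\rho-1$.*

*Then there is $F\in\mathcal P(n,r,p)$, satisfying A$_{\rm cv}$ if $\rho\ge1$, with the following property. For every sufficiently small closed ball $Z\subset\mathbb R^m$ around $0$, there is a closed ball $U\subset\mathbb R^n$ around $0$ such that each $\tilde F$ near $F$ determines a smooth map $\tilde G$ on $U\times Z$ with:*

1. *For each $k$, $\tilde G$ is arbitrarily $C^k$-close to $G$ if $\tilde F$ is sufficiently close to $F$.*
2. *On $U$, the feasible set of $\tilde F$ satisfies (6) with the function $\max_{z\in Z}\min_l\tilde G_l(x,z)$ in place of $\sigma$.*

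**Proof.** Let $\chi(x,y)\in[0,1]$ be a smooth cut-off function with small support, equal to $1$ near a point $(0,y^*)$.

If $\rho=0$, take $y^*=0$. Let $F$ consist of the $q$ functions $\chi G_l-1+\chi$, followed by constant functions equal to $1$. Then $F\in\mathcal P$, and $y^*$ is the only solution of $F(0,y)\ge0$. In this case put $\epsilon=1$.

If $\rho\ge1$, write $y=(z,b,t)\in\mathbb R^m\times\mathbb R^{\rho-1}\times\mathbb R$ and take $y^*=(0,0,1)$. Define
$$E=\Big(b_1,\dots,b_{\rho-1},\ G_1-\sum b_i,\dots,G_q-\sum b_i\Big),$$
$$g=1-|y|^2,\qquad v_l=1-|y|^2+\epsilon(\chi E_l-1+\chi),\quad l=1,\dots,q+\rho-1 .$$
Let the remaining $v_l$ be $4-|y|^2$. For small $\epsilon>0$, these data belong to $\mathcal P$ and satisfy A$_{\rm cv}$.

Suppose that $F(0,y)\ge0$. Then $|y|\ge1$, which forces $\chi>0$ and $E\ge0$. Hence $b\ge0$ and $G(0,z)\ge0$. This gives $z=0$, then $b=0$, and finally $y=y^*$.

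Near $y^*$, use the coordinates $z$ and $w=(F_0,\dots,F_{\rho-1})$. In both constructions, the next $q$ components of $F$ have near $(0,y^*)$ the form
$$\epsilon\,G_l(x,z)-\rho w_1-w_2-\dots-w_\rho ,\tag{12}$$
with no $w$-terms if $\rho=0$. All further components are positive there.

For $\tilde F$ near $F$, use $z$ and $\tilde w=(\tilde F_0,\dots,\tilde F_{\rho-1})$ as coordinates depending on $x$. They are defined on $Z$ times a fixed small cube. Let $\epsilon\tilde G(x,z)$ be the value of the next $q$ components at $\tilde w=0$. Property 1 follows from the implicit function theorem. By (12), these $q$ components are still strictly decreasing in each $\tilde w_i$. If $U$ is small and $\tilde F$ is close to $F$, all solutions of $\tilde F(x,y)\ge0$ with $x\in U$ lie in the coordinate region.

If $x\in U$ is infeasible, there is such a solution. It has $\tilde w\ge0$, so monotonicity gives $\tilde G(x,z)\ge0$. Conversely, if $\tilde G(x,z)>0$, then a small $\tilde w>0$ makes all components of $\tilde F$ positive, and $x$ is infeasible. This is property 2. □

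**Theorem 3** *(Existence of curved corners) Let $\min\{r,p\}\ge2$ and $n\ge n_0$. There is a nonempty open set $\mathcal O\subset\mathcal P(n,r,p)$ with the following properties.*

**a.** *For each problem in $\mathcal O$, the curved corners form a set of Hausdorff dimension at least $n-n_0$. In particular, this set is nonempty.*

**b.** *If $\min\{r,p\}\ge3$, all problems in $\mathcal O$ satisfy A$_{\rm cv}$, and hence MFCQ.*

**c.** *If $r\le p$, each problem in $\mathcal O$ has a tangent cone linearly isomorphic to $(\mathbb R^3\setminus\operatorname{int}\mathcal C)\times\mathbb R^{n-3}$, where $\mathcal C$ is the circular cone of Example 2.*

**Proof.** Put $\rho=\min\{r,p\}-2$ and $m=r-\rho$. Then $m\ge2$ and $n_0=3+2m$. For $z\in\mathbb R^m$ and $\zeta=z_1+iz_2$, let
$$Q_l(z)=|z|^2+4\,\mathrm{Re}(\omega^{-l}\zeta^2),\qquad l=1,2,3.$$
Write $x=(a,d_1,d_2,x')\in\mathbb R^3\times\mathbb R^m\times\mathbb R^m\times\mathbb R^{n-n_0}$, set $d_3=0$, and define
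$$G_l(x,z)=a_l+d_l^Tz-Q_l(z).$$
Since $\sum Q_l=3|z|^2$, Lemma 4 applies with $q=3$. Let $\mathcal O$ be a small neighborhood of the resulting $F$. Then b holds.

**a.** The form $Q_3$ is nondegenerate. Hence the Jacobian of $(G,D_zG)$ with respect to $(a,d_1,d_2,z)$ is invertible at the origin. For $\tilde G$ close to $G$, and for every small $x'$, we therefore find $(\bar x,\bar z)$ near the origin with this value of $x'$ and with
$$\tilde G(\bar x,\bar z)=0,\qquad D_z\tilde G(\bar x,\bar z)=0 .$$
It suffices to show that each such $\bar x$ is a curved corner.

The Hessian of $\sum_l\tilde G_l(\bar x,\cdot)$ is close to $-6$ times the identity on $Z$. Consequently,
$$\min_l\tilde G_l(\bar x,z)\le-\tfrac12|z-\bar z|^2,\qquad z\in Z .$$
Thus $\bar z$ is the only active index, and A$_{\rm gr}$ holds with $N=2$. The Taylor polynomial of degree two is $-\tilde Q$, where the $\tilde Q_l$ are quadratic forms close to the $Q_l$. By Lemma 1a and scaling,
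$$T=\tilde Q(\mathbb R^m)+\mathbb R^3_+ .\tag{13}$$
The matrix $D_x\tilde G(\bar x,\bar z)$ is surjective. By Lemma 2, the tangent cone at $\bar x$ is linearly isomorphic to $\operatorname{cl}(\mathbb R^3\setminus T)\times\mathbb R^{n-3}$.

If $T$ were polyhedral, its dual cone
$$T^*=\Big\{\lambda\ge0\ \Big|\ \sum\lambda_l\tilde Q_l\text{ is positive semidefinite}\Big\}$$
would be a convex polyhedral cone. Parameterize the plane $\sum\lambda_l=1$ by $\mu=\sum\lambda_l\omega^l\in\mathbb C$. The condition $\lambda\ge0$ describes a triangle containing the disc $|\mu|\le\frac12$.

Let $\nu(\mu)$ be the least eigenvalue of $\sum\lambda_l\tilde Q_l$. This is a concave function. For the unperturbed forms, the eigenvalues are $1\pm4|\mu|$ and, if $m>2$, the number $1$. After a small perturbation, $\nu$ is therefore positive for $|\mu|\le\frac18$ and negative for $|\mu|=\frac12$. Between these circles it is a simple eigenvalue, and hence smooth. By concavity, it is negative for $|\mu|\ge\frac12$, and its gradient does not vanish at its zeros.

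The section of $T^*$ with the plane is thus a compact convex set with interior points and smooth boundary. It is not a polygon, so $T$ is not polyhedral.

**c.** Here $m=2$. We have $\tilde Q(z)=\tilde L(zz^T)$, where $\tilde L$ is a linear isomorphism from the symmetric $2\times2$ matrices onto $\mathbb R^3$. The image $\tilde{\mathcal C}$ of the positive semidefinite matrices is a convex cone linearly isomorphic to $\mathcal C$, and its boundary is $\tilde Q(\mathbb R^2)$. As in Example 2, the unit vectors lie in its interior. Hence (13) gives $T=\tilde{\mathcal C}$. □

Theorems 2 and 3 together answer the first question of the introduction.

**Corollary 1** *The absence of curved corners is generic in $\mathcal P_{MF}(n,r,p)$ if and only if $\min\{r,p\}\le2$ or $n<n_0$. It is generic in $\mathcal P(n,r,p)$ if and only if $\min\{r,p\}=1$ or $n<n_0$.*

**Remark 1** At the corners of Theorem 3, the set $M$ has no disjunctive description by regular inequalities. Indeed, suppose that near $\bar x$ it is built by finite unions and intersections from sets $\{h_i\ge0\}$ and $\{h_i>0\}$, with $h_i\in C^1$, $h_i(\bar x)=0$ and $Dh_i(\bar x)\ne0$. Then the boundary of its tangent cone lies in the hyperplanes $\ker Dh_i(\bar x)$. A Lipschitz cone with this property is polyhedral.

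This does not conflict with [9] and [11], which concern minimizers and Karush-Kuhn-Tucker points. In the other direction, Theorem 2 is a first order statement. We do not claim that $M$ is locally diffeomorphic to its tangent cone.

We finally show that, as the dimensions grow, Theorem 1 is the only restriction on the shape of a corner. A universality theorem for values of specially constructed polynomial bilevel problems is proved in [2]. Here the shape has to survive every small perturbation of the data. To achieve this, we construct one polynomial germ and then use the standard device of unfolding its whole jet.

**Theorem 4** *(Realization of all Lipschitz cones) Let $\Gamma\subset\mathbb R^q$, $q\ge2$, be a semialgebraic Lipschitz cone. There are $n,r$ and a nonempty open subset of $\mathcal P_{MF}(n,r,q)$ in which every problem satisfies A$_{\rm cv}$ and has a tangent cone linearly isomorphic to $\Gamma\times\mathbb R^{n-q}$.*

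**Proof.** Write $\Gamma=\{(v,s)\mid s\le\psi(v)\}$, where $\psi$ has Lipschitz constant $L$. Let $T_0=\{(v,s)\mid s\ge\psi(v)\}$. Choose a basis of $\mathbb R^q$ from the open cone $\{s>L|v|\}$. In the corresponding coordinates,
$$T_0+\mathbb R^q_+\subset T_0,\qquad T_0\cap(-\mathbb R^q_+)=\{0\}.\tag{14}$$

Let $X$ be the intersection of $T_0$ with the unit sphere. By the finiteness theorem [1, Theorem 2.7.2], $X$ is a finite union of sets given by finitely many weak polynomial inequalities. Introducing squared slack variables, we write $X$ as the projection of a compact real algebraic set. With one further variable, this set can be placed on a sphere.

We thus obtain a polynomial in variables $z'=(u,s')\in\mathbb R^{m-1}$, with $u\in\mathbb R^q$, whose zero set $W$ lies on a sphere $|z'|=R$ and projects onto $X$. Let $H_1(z)$ be its homogenization in $z=(z_0,z')$, and put $H_2=|z'|^2-R^2z_0^2$. The nonzero common zeros of $H_1$ and $H_2$ are exactly the points with $z_0\ne0$ and $z'/z_0\in W$.

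Choose an even integer $N>2\max\{\deg H_1,2\}$ and define
$$\varphi(z)=-z_0^{N-1}u-\big(H_1(z)^2+H_2(z)^2\big)\mathbf 1 .$$
Consider a sequence $z_i=\tau_ie_i$ with $\tau_i\downarrow0$, $|e_i|=1$ and $e_i\to e$. There are two cases.

1. If $e$ is not a common zero of $H_1$ and $H_2$, then all components of $\varphi(z_i)/\tau_i^N$ tend to $-\infty$.
2. If $e$ is a common zero, there are $\beta>0$ and $u^*\in X$ with
$$\varphi(z_i)\le-\tau_i^N\big(\beta u^*+o(1)\big).$$
By (14), $u^*$ has a positive component.

In both cases $\limsup_i\min_l\varphi_l(z_i)/\tau_i^N<0$. By compactness of the sphere, A$_{\rm gr}$ holds with exponent $N$.

We claim that the associated cone $T$ equals $T_0$. Let $a\in T$, with a sequence $(t_i,z_i)$ as in (4). If infinitely many $z_i$ vanish, then $a\ge0$. Otherwise we pass to a subsequence as above. In case 1 we again get $a\ge0$. In case 2 the quotient $\tau_i^N/t_i$ is bounded, and so $a\ge\alpha u^*$ for some $\alpha\ge0$. Thus $a\in T_0$ by (14).

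Conversely, let $u\in X$ and choose $z'\in W$ above it. Then $\varphi(t^{1/N}(1,z'))=-tu$, so $u\in T$. This proves the claim.

Now unfold all coefficients of $\varphi$ by putting
$$G(x,z)=\varphi(z)+\sum_{|\alpha|\le N}x_\alpha z^\alpha,\qquad x_\alpha\in\mathbb R^q,\qquad n=q\binom{m+N}{N}.$$
Apply Lemma 4 with $\rho=1$ and $p=q$. Take $Z$ inside the ball on which A$_{\rm gr}$ holds for $\varphi$.

The map which sends $x$ to the Taylor polynomial of degree $N$ of $G(x,\cdot)$ at $0$ is an affine isomorphism. Hence, for $\tilde G$ sufficiently $C^{N+1}$-close to $G$, there is $\bar x$ near $0$ such that this Taylor polynomial of $\tilde G(\bar x,\cdot)$ is exactly $\varphi$. The remainder is bounded on $Z$ by an arbitrarily small multiple of $|z|^{N+1}$.

It follows that $0$ is the only active index at $\bar x$, and that A$_{\rm gr}$ holds there with exponent $N$. By Lemma 1a, the associated cone is $T_0$. The matrix $A=D_x\tilde G(\bar x,0)$ is surjective. Lemma 2 now gives the tangent cone
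$$A^{-1}\big(\operatorname{cl}(\mathbb R^q\setminus T_0)\big)=A^{-1}(\Gamma),$$
which is linearly isomorphic to $\Gamma\times\mathbb R^{n-q}$. □

**Remark 2** In Theorems 3b and 4 the index sets are convex, but $g$ is concave in $y$. Suppose instead that $F\in\mathcal P$ satisfies A$_{\rm gen}$ and that the whole lower level problem is convex, with $g$ convex and the $v_l$ concave in $y$. Then $\varphi(y)\le D\varphi(0)y$ at each active index. Lemma 1 gives $T=\mathbb R^q_++\operatorname{im}D\varphi(0)$, so all tangent cones are polyhedral. Thus convexity of the lower level problem excludes curved corners under A$_{\rm gen}$, while convexity of the index sets alone does not.
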